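# Exact Limits of Distributed State Estimation for Switching Networks of Linear Nodes with Norm-bounded Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed estimators for complex networks usually replace the cross-covariances between nodes by decoupled upper bounds. This paper identifies a setting in which, with suitable multipliers, this loses nothing in the worst case. The nodes are linear, driven by Gaussian noise, and drawn from a finite list of time-varying models. The network size is arbitrary, the coupling matrix and a network-wide uncertainty may switch freely within spectral-norm bounds, and messages follow the current coupling links. For this class, the best error covariance bound that any distributed estimator can guarantee at a given step is determined by a semidefinite program whose size does not depend on the number of nodes. A recursive estimator sending one vector per step comes arbitrarily close to this bound. Nonlinear estimators with unlimited messages and full knowledge of the model cannot beat it. For time-invariant nodes with known linear interconnections, a node-level linear matrix inequality is necessary and sufficient for the mean-square errors to be bounded uniformly in time, size and topology. Apart from a boundary case, the same test decides boundedness of the node-averaged error under known Lipschitz interconnections.

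## I. Introduction

In a complex network, each node measures part of its own state and is driven by the states of its neighbors. The estimation errors of different nodes are therefore correlated, and the optimal filter has to track all of these correlations. Scalable estimators avoid doing so. This raises two basic questions: how much accuracy is lost, and how strong may the coupling be before distributed estimation becomes impossible? Earlier designs follow two main lines.

The first computes the gains from linear matrix inequalities (LMIs) written for the whole network [2], [3]. It handles many kinds of uncertainty, but the inequalities grow with the network. Small-gain tests remove this dependence on size, also for nonlinear systems [4], and give sufficient conditions.

The second line propagates an upper bound on the error covariance. Hu et al. [5] did so for the augmented state. Li et al. [6], [7] bounded the cross terms by Young's inequality, which leaves one Riccati-like recursion per node, also under switching topologies. Farina and Carli [8] gave a related filter with sufficient conditions for convergence. Duan et al. [1] regarded bounds based on Young's inequality as too conservative. They proposed a decoupled version of the regularized least-squares filter of [9], with a feasibility test that is checked once. That test requires the coupling to vanish as the network grows. None of these works gives a matching lower bound.

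Some tightness results are known in neighboring problems. Covariance intersection is optimal for one linear fusion of two estimates with unknown correlation [10]. Scaled small-gain tests are exact for the robust stability of a given linear system under time-varying uncertainty [11], [12]. Convex synthesis is available for linear controllers that copy the structure of the plant [13], [14], and truncated regulators are near-optimal on fixed graphs of subexponential growth [15]. These results do not determine what an arbitrary distributed estimator can achieve.

This paper determines that limit, in the worst case over all sizes and all switching interconnections of bounded spectral norm. The difficulty is the lower bound, since a node may forward its whole measurement history and process what it receives in any way. The proof turns a dual solution of the design problem into an actual network. In that network a perturbation passes from node to node, and each node loses its links to the remaining uninformed nodes just before it could reveal the perturbation.

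There are three contributions.

1. For time-varying linear nodes with a network-wide norm-bounded uncertainty, the optimal covariance guarantee at a given step is computed exactly, and a decoupled estimator approaches it (Theorems 1 and 2).
2. Without uncertainty, the usual non-augmented estimator suffices, provided that the scalar in Young's inequality is replaced by a matrix. If the coupling signal is also scalar, sparse diffusive networks already produce the worst covariance bound (Theorem 3).
3. For time-invariant nodes with known interconnections, a node-level LMI gives the exact threshold for size-independent errors and the exact exponential growth rate beyond it (Theorem 4).

The lower bounds use switching, and they use interconnections that are constrained only in norm. On a prescribed graph, or under the node-wise uncertainty of [1], the guarantees remain valid but are not claimed to be optimal.

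Section II formulates the problem, Section III states the results, and Section IV works out examples. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries and Problem Statement

### A. Notations and Useful Lemmas

The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. A *contraction* is a matrix of norm at most one. The *Gram matrix* of vectors $v_i$ over an index set $\mathcal S$ is $\sum_{i\in\mathcal S}v_iv_i^\top$. The following facts are standard.

**Lemma 1.** Let $\Lambda\succ0$, let $\Phi$ have full row rank, and put $P=\Phi\Lambda^{-1}\Phi^\top$. Then
$$\min_{\Phi\zeta=x}\|\zeta-\zeta_0\|_\Lambda^2=\|x-\Phi\zeta_0\|_{P^{-1}}^2 .$$
Hence a symmetric $\Theta$ satisfies $\Phi^\top\Theta\Phi\preceq\Lambda$ if and only if $\Theta\preceq P^{-1}$.

**Lemma 2** (see [16]). If $U^\top U\preceq Z^\top Z$, then $U=AZ$ for a contraction $A$. If equality holds and $U$ and $Z$ have the same size, then $A$ can be chosen orthogonal.

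**Lemma 3** (see [17, Sec. 5.9]).

(a) A strictly feasible semidefinite program with finite value has a dual optimal solution with the same value.

(b) Let $\mathcal L$ be a linear map into the symmetric matrices. Exactly one of the following holds: $\mathcal L(\xi)\succ0$ for some $\xi$, or some nonzero $W\succeq0$ satisfies $\mathrm{Tr}(W\mathcal L(\xi))=0$ for all $\xi$.

### B. Problem Statement

Consider $N$ nodes with dynamics and measurements
$$x_{k+1,i}=F_kx_{k,i}+B_ku_{k,i}+E_kp_{k,i}+\omega_{k,i},\tag{1}$$
$$y_{k,i}=H_kx_{k,i}+\nu_{k,i},\tag{2}$$
interconnected through
$$u_{k,i}=\sum_j\pi_{k,ij}\,C_kx_{k,j},\qquad p_{k,i}=\sum_j\Delta_{k,ij}\,M_kx_{k,j}.\tag{3}$$
Here $x_{k,i}\in\mathbb R^n$, $y_{k,i}\in\mathbb R^r$, $u_{k,i}\in\mathbb R^m$ and $p_{k,i}\in\mathbb R^q$. The vectors $x_{0,i}$, $\omega_{k,i}$ and $\nu_{k,i}$ are independent, zero-mean and Gaussian, with covariances $\bar P_0,Q_k,R_k\succ0$.

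Each node has one of $s$ given *types* $\tau$. The matrices $F_k,B_k,C_k,E_k,M_k,H_k,Q_k,R_k,\bar P_0$ depend on the type. This index is suppressed, and each matrix has the type of the node on whose vector it acts. A bold symbol such as $\mathbf P_k$ denotes the block-diagonal matrix with one block per node. Vectors without a node index are stacked over the nodes.

A *network* is a choice of $N$, of the node types, and of deterministic matrices $\Pi_k=[\pi_{k,ij}]$ and $\Delta_k=[\Delta_{k,ij}]$ with
$$\|\Pi_k\|\le1,\qquad\|\Delta_k\|\le1 .\tag{4}$$
The scalars $\pi_{k,ij}$ are the known coupling weights. The block matrix $\Delta_k$ collects parameter errors and unmodeled interactions. The linearized model of [1] corresponds to $B_kC_k=aG$, $M_k=I$ and block-diagonal $\Delta_k$, once the norm of its coupling matrix is absorbed into $a$.

In a *distributed estimator*, node $i$ knows at step $k+1$ its measurement $y_{k+1,i}$, everything it knew at step $k$, and everything known at step $k$ to the nodes $j$ with $\pi_{k,ij}\ne0$. At step $0$ it knows $y_{0,i}$. Its estimate is any measurable function of these data. The function may depend on the entire network, including all past and future $\Pi_k$ and $\Delta_k$. This class contains the estimators of [1], [5]–[8].

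A *flooding estimator* is more powerful. At each step $k$, after measuring and before estimating, all nodes in a connected component of the undirected graph of $\Pi_k$ share everything they know.

Let $e_k=x_k-\hat x_k$. Fix a step $T\ge1$ and a weight matrix $L$ for each type, not all zero. Define
$$J_T=\big\|\mathbf L\,\mathbb E\{e_Te_T^\top\}\,\mathbf L^\top\big\|,\qquad J_T^*=\sup_{\text{networks}}\ \inf_{\text{distributed estimators}}J_T.\tag{5}$$
For $L=\Xi^{-1/2}$, the inequality $J_T\le1$ is the variance constraint $\mathbb E\{e_Te_T^\top\}\preceq\boldsymbol\Xi$.

**Problem 1.** What is $J_T^*$, and can a decoupled recursion approach it?

**Problem 2.** Exactly when can the mean-square error (MSE) be bounded uniformly in time, size and topology?

## III. Main Results

### A. Design of Distributed State Estimators

For $0\le k<T$, choose $m\times m$ matrices $D_k\succ D_k'\succ0$ and a scalar $\lambda_k>0$, common to all types. For each type, choose $n\times n$ matrices $S_k\succ S_k'\succ0$. Put $\Phi_k=[F_k\ \ B_k\ \ E_k\ \ I]$, $\Omega_k=H_k^\top R_k^{-1}H_k$ and
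$$\Gamma_k=S_k+C_k^\top D_kC_k+\lambda_kM_k^\top M_k,\qquad \Lambda_k=\mathrm{diag}\{S_k,D_k,\lambda_kI,Q_k^{-1}\}.\tag{6}$$
Define $\Gamma_k'$ and $\Lambda_k'$ in the same way from $S_k'$, $D_k'$ and the same $\lambda_k$. Starting from $\Sigma_0=\bar P_0$, let
$$P_k=(\bar P_k^{-1}+\Omega_k)^{-1},\quad\bar P_{k+1}=\Phi_k\Lambda_k^{-1}\Phi_k^\top,\quad\Sigma_{k+1}=\Phi_k(\Lambda_k')^{-1}\Phi_k^\top.\tag{7}$$
The unprimed quantities account for the estimation error. The primed ones account for the state itself, which drives the uncertainty. The parameters are *admissible* if, for every type,
$$\Gamma_k\preceq P_k^{-1},\qquad\Gamma_k'\preceq\Sigma_k^{-1},\qquad0\le k<T.\tag{8}$$

**Algorithm 1** (node $i$ at step $k$, with $\bar x_{0,i}=0$).

1. Compute the estimate
$$\hat x_{k,i}=\bar x_{k,i}+P_kH_k^\top R_k^{-1}(y_{k,i}-H_k\bar x_{k,i}).\tag{9}$$
2. If $k<T$, send $C_k\check x_{k,i}$ along the outgoing links, where
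$$\check x_{k,i}=(I-P_k\Gamma_k')^{-1}\hat x_{k,i}.\tag{10}$$
3. If $k<T$, form $\check u_{k,i}=\sum_j\pi_{k,ij}C_k\check x_{k,j}$ and predict
$$\bar x_{k+1,i}=F_k(I-S_k^{-1}S_k')\check x_{k,i}+B_k(I-D_k^{-1}D_k')\check u_{k,i}.\tag{11}$$

The gains depend only on the type. A node needs its own incoming weights, but neither $N$ nor $\Delta_k$, and it sends $m$ numbers per step. Define the noise energy
$$\mathcal E_k=\sum_i\Big(\|x_{0,i}\|^2_{\bar P_0^{-1}}+\sum_{l<k}\|\omega_{l,i}\|^2_{Q_l^{-1}}+\sum_{l\le k}\|\nu_{l,i}\|^2_{R_l^{-1}}\Big).\tag{12}$$

**Theorem 1.** With admissible parameters, Algorithm 1 satisfies, on every network and for every $k\le T$,
$$\|e_k\|^2_{\mathbf P_k^{-1}}\le\mathcal E_k\ \text{ for every noise realization},\qquad\mathbb E\{e_ke_k^\top\}\preceq\mathbf P_k.\tag{13}$$

Appendix A proves this theorem.

**Remark 1.** The ingredients of the design are classical. Paired recursions for the error and the state come from robust Kalman filtering [18], [19], and paired multipliers appear in [13], [14]. The main new point is the converse that follows.

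### B. Optimality Analysis

Set $\Gamma_T=tL^\top L$ and $\Gamma_T'=0$. Let $t^*$ be the supremum of $t$ over symmetric $S_k,S_k',D_k,D_k'$ and real $\lambda_k$ such that, for all types and all $k<T$,
$$\begin{aligned}
\Gamma_0-\Omega_0&\preceq\bar P_0^{-1},&\Gamma_0'&\preceq\bar P_0^{-1},\\
\Phi_k^\top(\Gamma_{k+1}-\Omega_{k+1})\Phi_k&\preceq\Lambda_k,&\Phi_k^\top\Gamma_{k+1}'\Phi_k&\preceq\Lambda_k',\\
S_k'&\preceq S_k,&D_k'&\preceq D_k.
\end{aligned}\tag{14}$$
This semidefinite program has $O(sT)$ blocks, each of order at most $d=2n+m+q$.

**Theorem 2.** For the networks (1)–(4), one has $0<t^*<\infty$ and
$$J_T^*=\frac1{t^*}=\inf_{\text{admissible parameters}}\ \max_\tau\|LP_TL^\top\|.\tag{15}$$
More precisely:

(a) For every $\varepsilon>0$, one choice of parameters in Algorithm 1 gives $J_T\le1/t^*+\varepsilon$ on all networks.

(b) There is a network with $s(2d+nT)$ nodes on which every distributed estimator has $J_T\ge1/t^*$.

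The same program determines the MSE of an individual node.

**Corollary 1.** Fix a type $\tau_0$, and take suprema over all networks and all nodes $i$ of that type.

(a) For $c\ne0$, $\sup\inf\mathbb E\{(c^\top e_{T,i})^2\}=1/t^*$, where $L=c^\top$ for type $\tau_0$ and $L=0$ otherwise.

(b) If all $E_k=0$, then $\sup\inf\mathbb E\{\|e_{T,i}\|^2\}$ is given by (a) with every model matrix $X$ replaced by $I_n\otimes X$ and with $c=\mathrm{vec}(I_n)$. It is approached by $n$ parallel runs of Algorithm 1 for this enlarged model.

Appendix B proves both results.

**Remark 2.** The first inequality in (13) also holds when $\Delta_k$ depends on the state, so it covers unknown sector-bounded nonlinearities. For that larger class, $1/t^*$ is the optimal worst-case value of $\|\mathbf Le_T\|^2/\mathcal E_T$. Indeed, the noise realization in Appendix B and its negative give the same data to the nodes considered there.

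Without uncertainty, the algorithm reduces to the familiar structure
$$\bar x_{k+1,i}=F_k\hat x_{k,i}+B_k\sum_j\pi_{k,ij}C_k\hat x_{k,j},\qquad\hat x_{k,i}=\bar x_{k,i}+K_k(y_{k,i}-H_k\bar x_{k,i}),\tag{16}$$
with $K_k=P_kH_k^\top R_k^{-1}$, $P_k=(\bar P_k^{-1}+\Omega_k)^{-1}$ and
$$\bar P_{k+1}=F_k(P_k^{-1}-C_k^\top D_kC_k)^{-1}F_k^\top+B_kD_k^{-1}B_k^\top+Q_k.\tag{17}$$
The only parameters are now matrices $D_k\succ0$ with $C_k^\top D_kC_k\prec P_k^{-1}$.

**Theorem 3.** Suppose that all $E_k=0$.

(a) The estimator (16)–(17) satisfies (13), and the infimum of $\max_\tau\|LP_TL^\top\|$ over its parameters is $J_T^*$.

(b) The value $J_T^*$ is unchanged if flooding estimators are allowed.

(c) If $m=1$, the value is also unchanged when the $\Pi_k$ are required to be symmetric. It is likewise unchanged when they are required to be doubly stochastic, with at most two nonzero entries in each row and column.

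Appendix C proves this theorem.

**Remark 3.** For doubly stochastic $\Pi_k$, the coupling is diffusive after $B_kC_k$ is absorbed into $F_k$. Thus, for $m=1$, the limit (15) does not depend on dense graphs or signed weights. This sparse version concerns the index (5), and no single-node version is claimed.

**Remark 4.** For one type and $C_k$ of full row rank, the choice $D_k=\frac{\beta_k}{1+\beta_k}(C_kP_kC_k^\top)^{-1}$ with $\beta_k>0$ bounds the right side of (17) by
$$(1+\beta_k)F_kP_kF_k^\top+(1+\beta_k^{-1})B_kC_kP_kC_k^\top B_k^\top+Q_k.\tag{18}$$
This is the bound given by Young's inequality. Example 2 shows that it can diverge when the optimal bound does not.

### C. Boundedness Analysis of MSE

In this subsection the node models are time-invariant, and the second interconnection in (3) is a known nonlinearity:
$$p_k=\phi_k(\mathbf Mx_k),\qquad\|\phi_k(v)-\phi_k(v')\|\le\|v-v'\|.$$
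A network now includes a choice of the maps $\phi_k$. Node $i$ also has incoming links from the nodes on which its component $\phi_{k,i}$ depends. Node-wise Lipschitz terms are a special case.

An unknown term $\delta_{k,i}$ with $\mathbb E\{\|\delta_{k,i}\|^2\}\le\kappa_\delta$ may be added to (1). It covers the bounded model error of [1, Assumption 5]. The estimator is (16), with $E\phi_{k,i}(\mathbf M\hat x_k)$ added to the prediction.

Let $\Psi=[F\ \ B\ \ E]$. For $\rho>0$, consider
$$\Psi^\top\big(S+C^\top DC+\lambda M^\top M-H^\top R^{-1}H\big)\Psi\prec\rho\,\mathrm{diag}\{S,D,\lambda I\}\tag{19}$$
for all types. The unknowns are one $S\succ0$ per type and common $D\succ0$ and $\lambda>0$. The feasible values of $\rho$ form an open ray $(\rho^*,\infty)$.

**Theorem 4.** In this setting, the following hold with constants $\kappa,\kappa_0>0$ independent of time and of the network.

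(a) If $\rho^*<1$, there are constant gains $K$, one per type, such that $N^{-1}\mathbb E\{\|e_k\|^2\}\le\kappa$. If the $\phi_k$ are linear and $\delta=0$, then also $\mathbb E\{e_ke_k^\top\}\preceq\kappa I$.

(b) If $\rho^*\ge1$, then for every $T$ there is a network with $s(2d+nT)$ nodes, linear $\phi_k$ and $\delta=0$, containing a node $i$ at which every flooding estimator has
$$\mathbb E\{\|e_{T,i}\|^2\}\ge\kappa_0\sum_{k=0}^T(\rho^*)^k.$$
Conversely, for each $\rho>\rho^*$, constant gains achieve the bounds in (a) with $\kappa\rho^k$ in place of $\kappa$, where $\kappa$ may depend on $\rho$.

For linear networks, feasibility of (19) at $\rho=1$ is therefore necessary and sufficient for a uniform bound on the MSE of every node. For the nonlinear class, the node-averaged MSE can be kept bounded when $\rho^*<1$ and grows exponentially in the worst case when $\rho^*>1$. The node average at $\rho^*=1$ is not decided here.

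For scalar signals, the threshold is a Pick-type condition on the unstable zeros of a node.

**Corollary 2.** Let $s=m=r=1$, $E=0$, $M=0$ and $B=ab$, with $a>0$ and $Hb\ne0$. Put $\ell=HF/(Hb)$ and $Z=F-b\ell$. Suppose that $Z$ has no eigenvalue on the unit circle, and that its eigenvalues $\mu_j$ outside the circle are simple, with eigenvectors $v_j$. Then $\rho^*<1$ if and only if
$$\left[\frac{\overline{\ell v_i}\;\ell v_j-a^2\,\bar\mu_i\mu_j\,\overline{Cv_i}\;Cv_j}{\bar\mu_i\mu_j-1}\right]_{i,j}\succ0.\tag{20}$$
In particular, every coupling strength $a$ is tolerated when $Z$ is Schur stable.

Appendix D proves both results.

## IV. Illustrative Examples

The following examples are solved analytically.

**Example 1 (two-state nodes).** Take one type with $n=2$, $H=[1\ \ 0]$, $F_{12}\ne0$, $B=aG$, $a>0$, $C=I$, $E=0$ and $M=0$. Conditions (28) below characterize infeasibility of (19). They force the $(x,u)$ block of $W$ to be a multiple of $ww^\top$, where $w=(0,\,aG_{12},\,0,\,-F_{12})^\top$. Substitution gives
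$$\sqrt{\rho^*}=\frac{a\,|F_{22}G_{12}-F_{12}G_{22}|}{\max\{a|G_{12}|,\ |F_{12}|\}}.$$
For the inner coupling $G=0.2I$ used in [1], uniformly bounded errors are possible exactly when $a<5$. On a ring with fixed weights, the test in [1, Theorem 2] instead requires $a\to0$ as $N\to\infty$.

**Example 2 (a scalar Young parameter is not enough).** Let $H=0$, $E=0$, $F=\mathrm{diag}\{0.9,0\}$, $B=(0,\,0.9)^\top$ and $C=[0\ \ 1]$. The network matrix has norm at most $0.9$, so $J_T^*$ is bounded in $T$. In recursion (18), however, the product of the two diagonal entries grows at each step by at least
$$0.81^2(1+\beta_k)(1+\beta_k^{-1})>2.6.$$
That recursion diverges for every choice of the $\beta_k$.

**Example 3 (worst-case uncertainty).** Take scalar nodes with $F=f\ge0$, $B=C=0$, $E=M=H=R=\bar P_0=L=1$ and $T=1$. Conditions (8) reduce to $\lambda_0<1$ and $S_0\le2-\lambda_0$. Theorem 2 gives $J_1^*=\bar P/(1+\bar P)$, where
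$$\bar P=Q+\inf_{0<\lambda<1}\Big(\frac{f^2}{2-\lambda}+\frac1\lambda\Big)=Q+\begin{cases}1+f^2/2,&f\le1,\\(1+f)^2/2,&f\ge1.\end{cases}$$
Both values can be checked with the Kalman filter. The first is attained when $\Delta_0$ exchanges two nodes that do not communicate. The second is attained by a single node with $\Delta_0=1$.

## V. Conclusions

For linear Gaussian nodes with switching, norm-bounded interconnections, a decoupled recursion with matrix multipliers gives the exact worst-case covariance bound over all distributed estimators. Within this class, tracking cross-covariances or sending longer messages cannot improve the guarantee. For time-invariant nodes with known interconnections, a node-level LMI gives the exact coupling threshold. The corresponding exact error values for a prescribed graph, and for purely node-wise uncertainties or nonlinearities, are not determined here.

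## Appendix A: Proof of Theorem 1

Fix a noise realization. We construct, by induction on $k$, functions $V_{k,i}(x)=\|x-\hat x_{k,i}\|^2_{P_k^{-1}}+c_{k,i}$ such that
$$V_{k,i}(x)\ge\|x\|^2_{\Sigma_k^{-1}}\ \text{ for all }x,\qquad\sum_iV_{k,i}(x_{k,i})\le\mathcal E_k.\tag{21}$$
For $k=0$, take $V_{0,i}(x)=\|x\|^2_{\bar P_0^{-1}}+\|y_{0,i}-H_0x\|^2_{R_0^{-1}}$.

Suppose that (21) holds at step $k<T$. By (8), the function $V_{k,i}(x)-\|x\|^2_{\Gamma_k'}$ is nonnegative. Its quadratic part satisfies
$$P_k^{-1}-\Gamma_k'\succeq\Gamma_k-\Gamma_k'=S_k-S_k'+C_k^\top(D_k-D_k')C_k\succ0.$$
Thus (10) is well defined and is the minimizer of this function. It follows that
$$V_{k,i}(x)\ge\|x\|^2_{\Gamma_k'}+\|x-\check x_{k,i}\|^2_{\Gamma_k-\Gamma_k'}.\tag{22}$$

For every $D\succeq0$, (4) gives $\Pi_k^\top\Pi_k\otimes D\preceq I\otimes D$. Therefore
$$\sum_i\|u_{k,i}\|^2_{D_k'}\le\sum_i\|C_kx_{k,i}\|^2_{D_k'},\qquad\sum_i\|u_{k,i}-\check u_{k,i}\|^2_{D_k-D_k'}\le\sum_i\|C_k(x_{k,i}-\check x_{k,i})\|^2_{D_k-D_k'}.$$
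Also $\sum_i\|p_{k,i}\|^2\le\sum_i\|M_kx_{k,i}\|^2$. For $\zeta=(x,u,p,\omega)$, define
$$U_i(\zeta)=\|\zeta\|^2_{\Lambda_k'}+\|x-\check x_{k,i}\|^2_{S_k-S_k'}+\|u-\check u_{k,i}\|^2_{D_k-D_k'}.$$
These three inequalities, together with (21) and (22), show that the true signals $\zeta_{k,i}$ satisfy
$$\sum_iU_i(\zeta_{k,i})\le\mathcal E_k+\sum_i\|\omega_{k,i}\|^2_{Q_k^{-1}}.$$

The function $U_i$ has quadratic part $\Lambda_k$ and minimizer
$$\zeta_0=\big((I-S_k^{-1}S_k')\check x_{k,i},\ (I-D_k^{-1}D_k')\check u_{k,i},\ 0,\ 0\big).$$
By (11), $\Phi_k\zeta_0=\bar x_{k+1,i}$. Set
$$V_{k+1,i}(x)=\min_{\Phi_k\zeta=x}U_i(\zeta)+\|y_{k+1,i}-H_{k+1}x\|^2_{R_{k+1}^{-1}}.$$
By Lemma 1, the first term is $\|x-\bar x_{k+1,i}\|^2_{\bar P_{k+1}^{-1}}$ plus a constant. Completing the square gives the required form, with minimizer (9). Since $U_i(\zeta)\ge\|\zeta\|^2_{\Lambda_k'}$, Lemma 1 also gives the first part of (21). Taking $\zeta=\zeta_{k,i}$ gives the second.

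Finally, $c_{k,i}=V_{k,i}(\hat x_{k,i})\ge0$, which proves the first inequality in (13). For deterministic $\Delta_k$, one can write $\mathbf P_k^{-1/2}e_k=\mathcal A\eta$, where $\mathcal A$ is a matrix and $\eta$ is the whitened noise vector, with $\|\eta\|^2=\mathcal E_k$. The first inequality says that $\|\mathcal A\|\le1$. Hence $\mathcal A\mathcal A^\top\preceq I$, which is the second. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

We use nested sets of nodes $\mathcal H_0\supseteq\dots\supseteq\mathcal H_T$. A node in $\mathcal H_k$ is called *hidden* at step $k$, and so is its measurement at that step.

**Lemma 4.** In a linear network, suppose that the estimates $\hat x_{T,i}$, $i\in\mathcal H_T$, depend only on hidden measurements. Suppose also that a noise realization of energy $\mathcal E>0$ makes all hidden measurements zero and produces the state $x_T^\circ$. Then, for every $v$ supported on $\mathcal H_T$,
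$$\mathbb E\{(v^\top e_T)^2\}\ge\frac{(v^\top x_T^\circ)^2}{\mathcal E},\qquad\text{and}\qquad J_T\ge\frac1{\mathcal E}\sum_{i\in\mathcal H_T}\|Lx_{T,i}^\circ\|^2.\tag{23}$$

*Proof.* The best estimate of $v^\top x_T$ from the hidden measurements is its conditional mean, which is linear in them. Its error is $g^\top\eta$ for some vector $g$, where $\eta$ is the whitened noise, so its MSE is $\|g\|^2$. At the given realization this error equals $v^\top x_T^\circ$. The Cauchy–Schwarz inequality gives the first bound. Taking $v_i=L^\top Lx_{T,i}^\circ$ on $\mathcal H_T$ gives the second. ∎

Reading dual variables as Gram matrices of signals is a familiar device; see [20]. The next lemma realizes them on nested sets of nodes. The diagonal blocks of a $d\times d$ matrix $W$ are denoted by $W^{xx},W^{uu},W^{pp},W^{\omega\omega}$.

**Lemma 5.** For each type, let $X_0,X_0'\succeq0$ have order $n$, and let $W_k,W_k'\succeq0$ have order $d$ for $k<T$. Put $X_{k+1}=\Phi_kW_k\Phi_k^\top$ and $X_{k+1}'=\Phi_kW_k'\Phi_k^\top$. Assume that
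$$X_k-W_k^{xx}=(W_k')^{xx}-X_k'\succeq0,\qquad k<T.\tag{24}$$
Then there are $2d+nT$ nodes of each type, nested sets $\mathcal H_k$, and signals $\zeta_{k,i}=(x_{k,i},u_{k,i},p_{k,i},\omega_{k,i})$ obeying (1), such that within each type:

- the $x_{k,i}$ have Gram matrix $X_k$ over $\mathcal H_k$ and $X_k'$ over its complement;
- the $\zeta_{k,i}$ have Gram matrix $W_k$ over $\mathcal H_{k+1}$ and $W_k'$ over its complement.

Given a type and a vector $c$, one can also arrange that $c^\top x_{T,i}\ne0$ for at most one node of that type in $\mathcal H_T$.

*Proof.* Treat each type separately, and store signals in matrices with one row per node. Put $d+nT$ nodes in $\mathcal H_0$ and $d$ outside. Choose the initial states by factoring $X_0$ and $X_0'$.

Suppose that the construction has reached $x_k$, with $d+n(T-k)$ nodes in $\mathcal H_k$. Apply one orthogonal transformation to the rows in $\mathcal H_k$, at all steps so far. This preserves (1), because these nodes have the same type. It preserves all earlier Gram matrices, because $\mathcal H_k$ lies inside every earlier hidden set.

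By Lemma 2, the transformation can be chosen so that $n$ of the current states have Gram matrix $X_k-W_k^{xx}$ and the others have Gram matrix $W_k^{xx}$. Remove those $n$ nodes to obtain $\mathcal H_{k+1}$. By (24), the states outside $\mathcal H_{k+1}$ have Gram matrix $(W_k')^{xx}$.

Since $|\mathcal H_{k+1}|\ge d$, we can factor $W_k=Y^\top Y$ with $|\mathcal H_{k+1}|$ rows. By Lemma 2, an orthogonal matrix $O$ maps the first $n$ columns of $Y$ to the existing states. Use the rows of $OY$ as the signals $\zeta_{k,i}$. Do the same with $W_k'$ on the complement, and define $x_{k+1}$ by (1). This completes the induction.

A final orthogonal transformation of the rows in $\mathcal H_T$ moves the vector $(c^\top x_{T,i})_i$ onto one coordinate. ∎

**Step 1: the upper bound.** For small $\epsilon>0$, the choice
$$S_k'=\epsilon^{k+1}I,\quad D_k'=\epsilon^{k+1}I,\quad S_k=2S_k',\quad D_k=2D_k',\quad\lambda_k=\epsilon^{k+1},\quad t=\epsilon^{T+1}$$
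is strictly feasible in (14). Thus $t^*>0$. The constraints include $tL^\top L-\Omega_T\preceq Q_{T-1}^{-1}$ as a diagonal block, so $t^*<\infty$.

By convexity, there are strictly feasible points with $t$ arbitrarily close to $t^*$. At such a point, backward induction from $\Gamma_T'=0$ gives $\Lambda_k'\succ0$ and $\Gamma_k'\succ0$ for all $k<T$. By Lemma 1, the parameters are admissible and $tL^\top L\preceq P_T^{-1}$. Hence $\|LP_TL^\top\|\le1/t$, and Theorem 1 gives part (a).

**Step 2: the dual solution.** Attach positive semidefinite multipliers $(X_0,X_0')$, $(W_k,W_k')$ and $(\Theta_k,\Upsilon_k)$ to the three lines of (14). All except $\Upsilon_k$ depend on the type. With $X_{k+1}$ and $X_{k+1}'$ as in Lemma 5, the Lagrangian is
$$\begin{aligned}t&+\sum_\tau\mathrm{Tr}\Big[(X_0+X_0')\bar P_0^{-1}+\sum_{k\le T}\big(X_k\Omega_k-X_k\Gamma_k-X_k'\Gamma_k'\big)\Big]\\&+\sum_\tau\sum_{k<T}\mathrm{Tr}\big[W_k\Lambda_k+W_k'\Lambda_k'+\Theta_k(S_k-S_k')\big]+\sum_{k<T}\mathrm{Tr}\big[\Upsilon_k(D_k-D_k')\big].\end{aligned}$$
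By Lemma 3(a), for some multipliers this affine function has supremum $t^*$, so it is constant.

The coefficients of $S_k$ and $S_k'$ give (24), with common value $\Theta_k$. Those of $D_k$, $D_k'$ and $\lambda_k$ give
$$\begin{aligned}\sum_\tau W_k^{uu}&\preceq\sum_\tau C_kX_kC_k^\top,\\\sum_\tau(W_k+W_k')^{uu}&=\sum_\tau C_k(X_k+X_k')C_k^\top,\\\sum_\tau\mathrm{Tr}\big[(W_k+W_k')^{pp}\big]&=\sum_\tau\mathrm{Tr}\big[M_k(X_k+X_k')M_k^\top\big].\end{aligned}\tag{25}$$
The coefficient of $t$ and the constant term give
$$\sum_\tau\mathrm{Tr}(LX_TL^\top)=1,\tag{26}$$
$$t^*=\sum_\tau\mathrm{Tr}\Big[(X_0+X_0')\bar P_0^{-1}+\sum_{k<T}(W_k+W_k')^{\omega\omega}Q_k^{-1}+\sum_{k\le T}X_k\Omega_k\Big].\tag{27}$$

**Step 3: the network.** Take the signals of Lemma 5 and fix $k<T$. Let $Z_1$ and $Z_2$ have rows $(C_kx_{k,j})^\top$, for $j$ inside and outside $\mathcal H_k$ respectively. Let $U_1$ and $U_2$ have rows $u_{k,i}^\top$, for $i$ inside and outside $\mathcal H_{k+1}$.

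By the first line of (25) and Lemma 2, $U_1=AZ_1$ for a contraction $A$. Put $A_*=(I-A^\top A)^{1/2}$. The second line of (25) becomes
$$U_2^\top U_2=Z_1^\top A_*^2Z_1+Z_2^\top Z_2.$$
Hence $U_2=A_1A_*Z_1+A_2Z_2$ for a contraction $[A_1\ \ A_2]$. With these row and column partitions, define
$$\Pi_k=\begin{bmatrix}A&0\\A_1A_*&A_2\end{bmatrix}.$$
This matrix is a contraction, because $\|Av\|^2+\|A_*v\|^2=\|v\|^2$, and it produces the inputs $u_{k,i}$. The third line of (25) says that $\|p_k\|=\|\mathbf M_kx_k\|$, so $p_k=\Delta_k\mathbf M_kx_k$ for a contraction $\Delta_k$. The signals are therefore a trajectory of a network satisfying (4).

**Step 4: the lower bound.** The zero block of $\Pi_k$ means that nodes in $\mathcal H_{k+1}$ receive messages only from $\mathcal H_k$. By induction, hidden nodes know only hidden measurements.

Choose $\nu_{k,i}=-H_kx_{k,i}$ on $\mathcal H_k$ and $\nu_{k,i}=0$ elsewhere. All hidden measurements then vanish, and by (27) the noise energy is $t^*$. Lemma 4 and (26) give $J_T\ge1/t^*$. This proves part (b). Together with Theorem 1 and Step 1, it proves (15). ∎

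**Proof of Corollary 1.** For (a), the upper bound follows from Theorem 2(a). For the lower bound, use the last assertion of Lemma 5 before Step 3. By (26), one node $i\in\mathcal H_T$ then has $(c^\top x_{T,i})^2=1$. Apply the first bound in (23) with $v$ equal to $c$ at that node and zero elsewhere.

For (b), the enlarged network consists of $n$ independent copies of the original one, with the same $\Pi_k$. Its target $c^\top x_{T,i}$ is the sum over $h$ of coordinate $h$ in copy $h$. By independence, the least MSE of this sum is the sum of the least MSEs of the coordinates, which is the least value of $\mathbb E\{\|e_{T,i}\|^2\}$.

The output of Algorithm 1 is linear in the data, so its error splits into $n$ independent zero-mean terms in the same way. To estimate coordinate $h$, run it with the measurements in copy $h$ and zeros in the other copies. ∎

## Appendix C: Proof of Theorem 3

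**Part (a).** Repeat Appendix A with $p$ deleted and with $S_k'$, $D_k'$, $\lambda_k$ and $\Sigma_k^{-1}$ replaced by zero. Take $S_k=P_k^{-1}-C_k^\top D_kC_k$. Then $\check x=\hat x$, and the argument gives (13) for (16)–(17).

Given admissible parameters for Algorithm 1, use the same $D_k$ in (17). By induction and (8), that recursion is well defined and its matrices $P_k$ are no larger than those in (7). The claim follows from (15).

**Part (b).** In Step 3 of Appendix B, keep only the block $A$ of $\Pi_k$, and put $\Pi_T=0$. Since $E_k=0$, the hidden nodes follow the same trajectory. Every node outside $\mathcal H_k$ is now isolated at step $k$. Flooding therefore gives hidden nodes only hidden measurements, and Step 4 applies.

**Part (c).** Write $z_{k,i}=C_kx_{k,i}$. By (25),
$$\sum_{i\in\mathcal H_{k+1}}u_{k,i}^2\le\sum_{i\in\mathcal H_k}z_{k,i}^2.$$
Extend the vector of these inputs by zeros to $\mathcal H_k$. It is the image of $(z_{k,i})_{i\in\mathcal H_k}$ under a symmetric orthogonal matrix multiplied by a number in $[0,1]$. Using this matrix in part (b) proves the symmetric case.

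For the sparse case, we use copies of the trajectory with amplitudes $j^{-1/2}$, a device borrowed from the embezzling states of van Dam and Hayden [21]. Let $N$ be the size of the network above, let $b=2N$, and take an integer $K>b^T$. Put
$$I_k=\{j\in\mathbb N:\ b^k<j\le Kb^{T-k}\}.$$
Create nodes $(i,j,\pm)$ of the same type as $i$, for $i\in\mathcal H_0$ and $j\in I_0$. Such a node is hidden at step $k$ if $i\in\mathcal H_k$ and $j\in I_k$. While hidden, it is to follow $\pm j^{-1/2}$ times the trajectory and noise of node $i$. Afterwards its noise is zero.

Fix $k<T$ and $\theta>0$. The numbers of available outputs and of required inputs with value at least $\theta^{-1/2}$ are
$$n_z=\sum_{i\in\mathcal H_k}\#\{j\in I_k:j\le\theta z_{k,i}^2\},\qquad n_u=\sum_{i\in\mathcal H_{k+1}}\#\{j\in I_{k+1}:j\le\theta u_{k,i}^2\}.$$
We claim that $n_z\ge n_u$.

- If $\theta z_{k,i}^2\ge Kb^{T-k}$ for some $i\in\mathcal H_k$, then $n_z\ge|I_k|\ge Kb^{T-k}/2\ge N|I_{k+1}|\ge n_u$.
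- Otherwise, $n_z\ge\theta\sum z_{k,i}^2-N(b^k+1)\ge\theta\sum z_{k,i}^2-b^{k+1}$. Meanwhile $n_u$ is either zero or at most $\theta\sum u_{k,i}^2-b^{k+1}$.

Sorting the positive values now matches each required positive input to a distinct output that is at least as large. The same holds for negative values, in modulus. The ratios form a square matrix $A$ on the copies hidden at step $k$. Its entries lie in $[0,1]$, with at most one nonzero entry in each row and column.

For each $k<T$, add a separate batch of auxiliary nodes, one per row of $A$. They have zero initial state and noise in this realization, and they are hidden at steps $0,\dots,k$. At step $k$, couple the hidden copies and this batch by
$$\begin{bmatrix}A&I-\mathrm{diag}(A\mathbf 1)\\I-\mathrm{diag}(A^\top\mathbf 1)&A^\top\end{bmatrix},$$
and use the identity on all other nodes. Put $\Pi_T=I$.

These coupling matrices are doubly stochastic, with at most two nonzero entries in each row and column. The batch has zero state at step $k$, so all required inputs are delivered. No link at step $k$ joins a node hidden at that step to one that is not. Lemma 4 gives
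$$J_T\ge\frac1{t^*}\cdot\frac{\sum_{j\in I_T}1/j}{\sum_{j\in I_0}1/j}.$$
Both sums equal $\log K+O(1)$ as $K\to\infty$, so the right side tends to $1/t^*$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 2

Write $\Gamma=S+C^\top DC+\lambda M^\top M$ and $\Lambda^\circ=\mathrm{diag}\{S,D,\lambda I\}$.

**Upper bounds.** Let (19) hold for some $\rho\ge1$, taking $\rho=1$ for part (a). Put $\Phi=[\rho^{-1/2}\Psi\ \ I]$. By a Schur complement, for small $\epsilon\in(0,1]$,
$$\Phi^\top(\Gamma-\Omega)\Phi\preceq\mathrm{diag}\{\Lambda^\circ,\epsilon^{-1}Q^{-1}\}.$$
Replace $(S,D,\lambda)$ by $\epsilon(S,D,\lambda)$. Since $\epsilon\Gamma-\Omega\preceq\epsilon(\Gamma-\Omega)$, the new parameters satisfy this inequality with $Q^{-1}$ as the last block. Define
$$\bar P=\rho^{-1}\Psi(\Lambda^\circ)^{-1}\Psi^\top+Q,\qquad P=(\bar P^{-1}+\Omega)^{-1},\qquad K=PH^\top R^{-1}.$$
Lemma 1 gives $\Gamma\preceq P^{-1}$. Since $Q\succ0$ and there are finitely many types, $\bar P-Q\preceq\rho_0\bar P$ for some $\rho_0\in(0,1)$. Hence $\Psi^\top\bar P^{-1}\Psi\preceq\rho\rho_0\Lambda^\circ$.

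Let $\xi_i$ stack $e_{k,i}$ and the errors in the predicted inputs $u_{k,i}$ and $p_{k,i}$. Then
$$e_{k+1,i}=(I-KH)(\Psi\xi_i+\omega_{k,i}+\delta_{k,i})-K\nu_{k+1,i}.$$
The bounds on $\Pi_k$ and $\phi_k$ give
$$\sum_i\|\xi_i\|^2_{\Lambda^\circ}\le\sum_i\|e_{k,i}\|^2_\Gamma\le\|e_k\|^2_{\mathbf P^{-1}}.$$
Moreover, $I-KH=P\bar P^{-1}$ and $P\preceq\bar P$, so $\|(I-KH)v\|_{P^{-1}}\le\|v\|_{\bar P^{-1}}$. Consequently,
$$\|e_{k+1}\|_{\mathbf P^{-1}}\le\sqrt{\rho\rho_0}\,\|e_k\|_{\mathbf P^{-1}}+c_1\big(\|\omega_k\|+\|\delta_k\|+\|\nu_{k+1}\|\big),$$
and $\|e_0\|_{\mathbf P^{-1}}\le c_1(\|x_0\|+\|\nu_0\|)$, with $c_1$ independent of the network.

Iterating and applying Minkowski's inequality gives $\mathbb E\{\|e_k\|^2\}\le\kappa\rho^kN$. If $\delta=0$, the Cauchy–Schwarz inequality gives $\|e_k\|^2\le\kappa\rho^k\mathcal E_k$. For linear $\phi_k$, this implies the covariance bound as in Appendix A.

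**Lower bound.** Replace $\Omega$ in (19) by $\sigma\Omega$, with a new unknown $\sigma>0$. This makes the system homogeneous without changing its feasibility. Apply Lemma 3(b) to it, together with the conditions $S\succ0$, $D\succ0$, $\lambda>0$ and $\sigma>0$.

It follows that (19) is infeasible exactly when there are matrices $W\succeq0$, one per type, such that the matrices $X=\Psi W\Psi^\top$ are not all zero and
$$\begin{gathered}HX=0,\qquad\rho W^{xx}\preceq X,\\\rho\sum_\tau W^{uu}\preceq\sum_\tau CXC^\top,\qquad\rho\sum_\tau\mathrm{Tr}\,W^{pp}\le\sum_\tau\mathrm{Tr}(MXM^\top).\end{gathered}\tag{28}$$
These four conditions come from the coefficients of $\sigma$, $S$, $D$ and $\lambda$. If every $X$ were zero, the coefficient identities would force all multipliers to vanish.

Take $\rho=\rho^*\ge1$, for which (19) is infeasible. Apply Lemma 5 with
$$X_0=X,\quad W_k=\mathrm{diag}\{\rho^{k+1}W,0\},\quad X_0'=0,\quad W_k'=\mathrm{diag}\{X_k'+X_k-W_k^{xx},0\}.$$
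Then $X_k=\rho^kX$, and (24) holds by (28). The resulting hidden states $x_{k,i}$ satisfy $Hx_{k,i}=0$. By (28) and Lemma 2, their inputs are produced by a contraction $\Pi_k$ and a linear contraction $\phi_k$, both supported on $\mathcal H_{k+1}\times\mathcal H_k$. Take both to be zero at step $T$. Nodes that are not hidden are isolated, so Lemma 4 applies to flooding estimators.

In this network, keep the initial states and apply the noise $\omega_{k,i}=\rho^{-k-1}x_{k+1,i}$ on $\mathcal H_{k+1}$, with all other noises zero. By linearity, the hidden states become $\theta_kx_{k,i}$, where $\theta_k=\sum_{l=0}^k\rho^{-l}$. The hidden measurements remain zero. The energy is at most
$$c_2\sum_{k=0}^T\rho^{-2k}\rho^k=c_2\theta_T,$$
with $c_2$ independent of $T$.

Choose a type with $X\ne0$, and let $c$ be a unit eigenvector for its largest eigenvalue. By the last assertion of Lemma 5, we may assume that one node of $\mathcal H_T$ has $(c^\top x_{T,i})^2=\rho^T\|X\|$. Lemma 4 bounds its MSE below by
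$$\frac{\theta_T^2\rho^T\|X\|}{c_2\theta_T}=\frac{\|X\|}{c_2}\sum_{k=0}^T\rho^k.\qquad∎$$

**Proof of Corollary 2.** By Finsler's lemma, the homogeneous form of (19) need only be checked on the kernel of $H\Psi$. There $u=-\ell x/a$ and $Fx+Bu=Zx$. Normalize $D=a^2$. Feasibility at $\rho=1$ then means that some $S\succ0$ satisfies
$$Z^\top SZ-S\prec Y,\qquad Y=\ell^\top\ell-a^2Z^\top C^\top CZ.$$
Use real coordinates in which $Z=\mathrm{diag}\{Z_u,Z_s\}$, with the eigenvalues of $Z_u$ outside the unit circle and those of $Z_s$ inside. Let $S_u$ and $Y_u$ be the leading blocks of $S$ and $Y$. Iterating the leading block of the inequality gives
$$0\prec S_u\preceq\sum_{k\ge1}(Z_u^{-k})^\top Y_uZ_u^{-k}.$$
In the basis $v_j$, the sum is the matrix (20). This proves necessity.

Conversely, suppose that the sum is positive definite. Define $S_u\succ0$ by the same sum with $Y_u-\epsilon I$ in place of $Y_u$, for small $\epsilon>0$. Let $S_s$ solve $S_s-Z_s^\top S_sZ_s=\gamma I$. For large $\gamma$, a Schur complement shows that $S=\mathrm{diag}\{S_u,S_s\}$ satisfies the inequality. ∎
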